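# A short proof of the Hadamard formula for general objective functions in incompressible Navier–Stokes flow

Claude

*Autonomous unpublished manuscript*

**Abstract:** Schmidt and Schulz (2010) gave the shape derivative of a general volume and surface objective constrained by the stationary Navier–Stokes equations. This note proves their formula from Taylor's theorem and the divergence theorem. Up to a constant and an error $o(t)$, the objective on the perturbed domain is shown to be the volume integral of one fixed function, whose boundary values are the shape gradient. Neither the state, nor the normal, nor the surface element is differentiated with respect to the shape. We assume a $C^2$ wall, classical state and adjoint solutions, and Lipschitz dependence of the state on the perturbation. The published adjoint system needs a change of sign and one more outflow term, and explicit flows show that both corrections are necessary.

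**Keywords:** shape derivative, Hadamard form, Navier–Stokes equations, adjoint equation, Cahn–Hoffman vector.

## 1. Introduction

Adjoint formulas for shape gradients in viscous flow go back to Pironneau (1974). Theorem 4 of Schmidt and Schulz (2010) covers a large class of objectives at once, including wall integrals that depend nonlinearly on the shear, the pressure and the normal. It is reached after twenty lemmas. The argument uses the Hadamard structure theorem, the derivatives of the surface element and of the normal, the tangential Stokes formula, and a formal shape differentiation of the state.

The last of these can be avoided by known methods: the Lagrangian of Céa (1986), the rearrangement of Ito, Kunisch and Peichl (2008) and Kasumba and Kunisch (2011), or the averaged adjoint used by Laurain and Sturm (2016). Applied to a wall objective, these methods still leave a moving surface integral to be differentiated. For integrands depending on the normal, this is done by tangential calculus in Doğan and Nochetto (2012) and, for fluid forces, in Sonntag, Schmidt and Gauger (2013).

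Here no surface integral is differentiated. We write the change of the volume integrand as a divergence and the wall integrand as a flux. In their sum the perturbed state drops out, leaving the flux of a field that does not depend on the perturbation. The proof cites no result from shape calculus. Its hypotheses are a $C^2$ wall, classical solutions and a Lipschitz estimate for the state, which replaces the differentiability used by Schmidt and Schulz. As in their theorem, the state and the adjoint are taken as given.

The ingredients have precedents. That a Lipschitz estimate can replace differentiability is the idea of Ito, Kunisch and Peichl. Extending the state beyond its domain is the embedding technique of Delfour and Zolésio (2001), applied to flows by Gao, Ma and Zhuang (2006). Forces are converted into volume integrals in Giles et al. (1997). The field $\xi$ below is the vector of Hoffman and Cahn (1972), used as in classical calibration arguments, and Berggren (2023) similarly involves an extended normal to treat perturbed surface integrals. Our contribution is to combine these devices so that the general formula follows without the surface calculus.

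Section 2 fixes the problem and the hypotheses. Section 3 proves the one differentiation rule needed, and Section 4 proves the formula. Section 5 treats the drag and shows that the two corrections to the adjoint system cannot be omitted.

## 2. The optimization problem

Let $\Omega\subset\mathbb R^d$ be a bounded Lipschitz domain with outer normal $n$. Up to a null set, $\partial\Omega$ consists of disjoint, relatively open parts: the inflow $\Gamma_+$, the wall $\Gamma_0$ and the outflow $\Gamma_-$. The objective is

$$
J(\Omega)=\int_\Omega f(u,Du,p)\,dA+\int_{\Gamma_0}g(u,\partial_nu,p,n)\,dS, \tag{1}
$$

where $f(u,a,p)$ and $g(u,b,p,n)$ are continuously differentiable and

$$
\begin{aligned}
-\mu\Delta u+\rho\,Du\,u+\nabla p&=\rho G,\quad \operatorname{div}u=0 &&\text{in }\Omega,\\
u&=u_+ &&\text{on }\Gamma_+,\\
u&=0 &&\text{on }\Gamma_0,\\
pn-\mu\,\partial_nu&=0 &&\text{on }\Gamma_-.
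\end{aligned}\tag{2}
$$

The constants $\mu,\rho>0$, the inflow $u_+$ and the force $G\in C(\mathbb R^d;\mathbb R^d)$ do not depend on the shape.

We write $(Du)_{ij}=\partial_ju_i$ and $A:B=\sum_{i,j}A_{ij}B_{ij}$, and take the divergence of a matrix row by row. The functions $f,g$ and their partial derivatives $f_u,f_a,f_p,g_u,g_b,g_p,g_n$ are evaluated along $(u,p)$ unless other arguments are shown. On the wall, $\operatorname{div}_\Gamma F=\operatorname{div}F-n\cdot DF\,n$ and $\kappa=\operatorname{div}_\Gamma n$. The no-slip condition gives

$$
Du=(\partial_nu)\,n^T\quad\text{on }\Gamma_0. \tag{3}
$$

Fix $V\in C^1_c(\mathbb R^d;\mathbb R^d)$ with $V=0$ on $\Gamma_+\cup\Gamma_-$. For small $t>0$ put

$$
T_t(x)=x+tV(x),\qquad \Omega_t=T_t(\Omega),\qquad \Gamma_{0,t}=T_t(\Gamma_0),
$$

and let $n_t$ be the outer normal of $\Omega_t$. We seek

$$
dJ(\Omega)[V]=\lim_{t\to0^+}\frac{J(\Omega_t)-J(\Omega)}{t}.
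$$

A function on a compact set is called $C^k$ if it is the restriction of a compactly supported $C^k$ function on $\mathbb R^d$. We assume the following.

**(A1)** The set $\overline{\Gamma_0}$ lies in a $C^2$ hypersurface oriented by $n$.

**(A2)** On $\overline\Omega$, $u$ is $C^2$ and $p$ is $C^1$. The composite fields $f_a$ on $\overline\Omega$ and $g_n$ on $\overline{\Gamma_0}$ are $C^1$. The latter is automatic if $f$ and $g$ are $C^2$.

**(A3)** The state $(u_t,p_t)\in C^2(\overline{\Omega_t})\times C^1(\overline{\Omega_t})$ defining $J(\Omega_t)$ solves (2) on $\Omega_t$, and

$$
\|u_t\circ T_t-u\|_{C^1(\overline\Omega)}+\|p_t\circ T_t-p\|_{C(\overline\Omega)}=O(t).
$$

Schmidt and Schulz leave regularity implicit. Conditions (A1) and (A2) give a classical meaning to the terms in their statement. Their proof uses the shape derivatives of $u$, $Du$ and $p$ up to the boundary, whereas (A3) only asks that the corresponding difference quotients be bounded.

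## 3. Shape calculus for a fixed integrand

If $y=T_t(x)$ lies in exactly one of $\Omega$ and $\Omega_t$, then exactly one of $x$ and $y$ lies in $\Omega$. The segment between them therefore meets $\partial\Omega$. Since $\partial\Omega$ is Lipschitz,

$$
\Omega_t\triangle\Omega\ \text{ lies within distance }O(t)\text{ of }\partial\Omega\text{ and has volume }O(t). \tag{4}
$$

The following rule is classical.

**Lemma 1 (Transport formula).** *For $\Phi\in C(\mathbb R^d)$,*

$$
\int_{\Omega_t}\Phi\,dA=\int_\Omega\Phi\,dA+t\int_{\Gamma_0}(V\cdot n)\,\Phi\,dS+o(t).
$$

*Proof.* If $\Phi$ is $C^1$, the left side equals

$$
\int_\Omega\Phi(x+tV)\det(I+tDV)\,dA=\int_\Omega\big(\Phi+t\operatorname{div}(\Phi V)\big)\,dA+o(t),
$$

and the divergence theorem gives the claim. In general, approximate $\Phi$ by a $C^1$ function within $\varepsilon$ on a ball containing all $\overline{\Omega_t}$. By (4), this changes $t^{-1}(\int_{\Omega_t}\Phi-\int_\Omega\Phi)$ and the boundary integral by at most $C\varepsilon$, with $C$ independent of $t$. ∎

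## 4. Adjoint calculus and the shape derivative

Let $(\lambda,\lambda_p)\in C^2(\overline\Omega)\times C^1(\overline\Omega)$ solve the adjoint system

$$
\begin{aligned}
-\mu\Delta\lambda-\rho(D\lambda+D\lambda^T)u-\nabla\lambda_p&=\operatorname{div}f_a-f_u &&\text{in }\Omega,\\
\operatorname{div}\lambda&=f_p &&\text{in }\Omega,\\
\lambda&=0 &&\text{on }\Gamma_+,\\
\mu\lambda=g_b,\qquad \lambda\cdot n&=-g_p &&\text{on }\Gamma_0,\\
\mu\,\partial_n\lambda+\rho(u\cdot n)\lambda+(\rho\,\lambda\cdot u+\lambda_p)n&=-f_an &&\text{on }\Gamma_-.
\end{aligned}\tag{5}
$$

The two wall conditions contain the compatibility restriction that Schmidt and Schulz impose on $g$. Their adjoint system has $f_u-\operatorname{div}f_a$ on the right of the first line and $0$ on the right of the last, and is otherwise the same. Section 5.2 shows that their formula fails with either of these right hand sides.

Introduce the adjoint stress

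$$
\Sigma=f_a+\mu D\lambda+\rho\,\lambda u^T+(\rho\,\lambda\cdot u+\lambda_p)I .
$$

Since $\operatorname{div}(\lambda u^T)=D\lambda\,u$ and $\nabla(\lambda\cdot u)=D\lambda^Tu+Du^T\lambda$, the first and last lines of (5) read

$$
\operatorname{div}\Sigma=f_u+\rho\,Du^T\lambda\ \text{ in }\Omega,\qquad \Sigma n=0\ \text{ on }\Gamma_-. \tag{6}
$$

Extend $u,p,\lambda,\Sigma$ to $\mathbb R^d$ with their regularity, independently of $t$. The extensions need not satisfy any equation outside $\overline\Omega$. This also extends $f=f(u,Du,p)$. On $\overline{\Omega_t}$ put

$$
w=u_t-u,\qquad q=p_t-p .
$$

We have $D(u_t\circ T_t)=(Du_t\circ T_t)(I+tDV)$, and $u,Du,p$ are Lipschitz. Hence (A3) gives

$$
|w|+|Dw|+|q|=O(t). \tag{7}
$$

All pointwise remainders, here and below, are uniform in space. Let $f_t$ and $g_t$ denote the integrands of $J(\Omega_t)$, and set

$$
Z=\mu\,Dw^T\lambda-q\lambda .
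$$

This field will appear with opposite signs in the two parts of the objective.

**Lemma 2 (The volume objective).**

$$
\int_{\Omega_t}f_t\,dA=\int_{\Omega_t}f\,dA-\int_{\Gamma_{0,t}}(\Sigma^Tu+Z)\cdot n_t\,dS+o(t).
$$

*Proof.* The residual $R=-\mu\Delta u+\rho\,Du\,u+\nabla p-\rho G$ is continuous on $\mathbb R^d$ and vanishes on $\overline\Omega$. The momentum equation for $u_t$ and (7) give

$$
-\mu\Delta w+\nabla q=-\rho(Du\,w+Dw\,u)-R+O(t^2)\quad\text{in }\Omega_t.
$$

For $Y=\Sigma^Tw-Z$, the product rule therefore yields

$$
\begin{aligned}
\operatorname{div}Y&=\operatorname{div}\Sigma\cdot w+(\Sigma-\mu D\lambda):Dw+q\operatorname{div}\lambda+\lambda\cdot(-\mu\Delta w+\nabla q)\\
&=(\operatorname{div}\Sigma-\rho\,Du^T\lambda)\cdot w+(\Sigma-\mu D\lambda-\rho\,\lambda u^T):Dw+q\operatorname{div}\lambda-\lambda\cdot R+O(t^2).
\end{aligned}
$$

In $\Omega_t\cap\Omega$ we have $R=0$ and $I:Dw=\operatorname{div}w=0$. By (5), (6) and Taylor's theorem,

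$$
\operatorname{div}Y=f_u\cdot w+f_a:Dw+f_p\,q+O(t^2)=f_t-f+o(t).
$$

In $\Omega_t\setminus\Omega$, (4) gives $R=o(1)$, so both $\operatorname{div}Y$ and $f_t-f$ are $o(1)$ by (7). This set has volume $O(t)$. Consequently

$$
\int_{\Omega_t}(f_t-f)\,dA=\int_{\partial\Omega_t}Y\cdot n_t\,dS+o(t).
$$

On $\Gamma_+$ we have $w=\lambda=0$, so $Y=0$. On $\Gamma_-$,

$$
Y\cdot n=w\cdot\Sigma n+\lambda\cdot(qn-\mu\,\partial_nw)=0
$$

by (6) and (2). On $\Gamma_{0,t}$ we have $u_t=0$, so $w=-u$. ∎

For the wall integrand, let $N$ be the gradient of the signed distance to the hypersurface in (A1), cut off away from the wall. Then $N$ is $C^1$, $|N|=1$ near $\overline{\Gamma_0}$, and on $\Gamma_0$ we have $N=n$, $DN\,n=0$ and $\operatorname{div}N=\kappa$. Let $m$ be a $C^1$ extension of $g_n$ from $\overline{\Gamma_0}$. Define the $C^1$ fields

$$
\gamma=g(0,Du\,N,p,N),\qquad \xi=m+(\gamma-m\cdot N)N .
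$$

**Lemma 3 (The surface objective).** *On $\Gamma_{0,t}$,*

$$
g_t=(\xi+Z)\cdot n_t+o(t).
$$

*Proof.* Let $x\in\Gamma_0$. Fields without an argument are evaluated at $y=T_t(x)$. Put $\delta=n_t-N$. The tangent plane at $y$ is the image of that at $x$ under $I+tDV(x)$, so $n_t=n(x)+O(t)$ and $\delta=O(t)$. Since $n_t$ and $N$ are unit vectors,

$$
N\cdot\delta=-\tfrac12|\delta|^2=O(t^2).
$$

By (3), $Du=\partial_nu(x)\,N^T+O(t)$, hence $Du\,\delta=O(t^2)$. Therefore

$$
Du_t\,n_t=Du\,N+Dw\,n_t+O(t^2),\qquad \xi\cdot n_t=\gamma+m\cdot\delta+O(t^2).
$$

Now expand $g_t=g(0,Du_t\,n_t,p+q,N+\delta)$ about $(0,Du\,N,p,N)$. The increments are $O(t)$. At the base point, the derivatives $g_b,g_p,g_n$ differ by $o(1)$ from their values at $x$. By the wall conditions in (5), they thus differ by $o(1)$ from $\mu\lambda$, $-\lambda\cdot n_t$ and $m$. It follows that

$$
g_t=\gamma+\mu\lambda\cdot Dw\,n_t-q\,\lambda\cdot n_t+m\cdot\delta+o(t)=(\xi+Z)\cdot n_t+o(t).\qquad∎
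$$

**Theorem 1 (Shape derivative in Hadamard form).** *Assume (A1)–(A3), and let $(\lambda,\lambda_p)\in C^2(\overline\Omega)\times C^1(\overline\Omega)$ solve (5). Then $dJ(\Omega)[V]$ exists and*

$$
\begin{aligned}
dJ(\Omega)[V]=\int_{\Gamma_0}(V\cdot n)\Big[\,&f+D_{(u,b,p)}g\cdot n+\kappa g-\big(g_u+\mu\,\partial_n\lambda+f_an\big)\cdot\partial_nu\\
&+\operatorname{div}_\Gamma g_n-\kappa\,g_n\cdot n\Big]\,dS,
\end{aligned}\tag{8}
$$

*where $D_{(u,b,p)}g\cdot n=g_u\cdot\partial_nu+g_b\cdot D^2u[n,n]+g_p\,\partial_np$.*

*Proof.* Add Lemma 2 to the integral of Lemma 3. The field $Z$ cancels. With $X=\xi-\Sigma^Tu$, a $C^1$ field independent of $t$, we obtain

$$
J(\Omega_t)=\int_{\Omega_t}f\,dA+\int_{\Gamma_{0,t}}X\cdot n_t\,dS+o(t).
$$

At $t=0$ this holds without remainder, because $X\cdot n=g$ on $\Gamma_0$. The flux $c$ of $X$ through the fixed boundary $\Gamma_+\cup\Gamma_-$ does not depend on $t$. The divergence theorem gives

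$$
J(\Omega_t)=\int_{\Omega_t}(f+\operatorname{div}X)\,dA-c+o(t),
$$

and Lemma 1 gives

$$
dJ(\Omega)[V]=\int_{\Gamma_0}(V\cdot n)\,(f+\operatorname{div}X)\,dS .
$$

It remains to evaluate $\operatorname{div}X$ on $\Gamma_0$. From $DN\,n=0$ and $\operatorname{div}N=\kappa$ we get

$$
\operatorname{div}\xi=\partial_n\gamma+\operatorname{div}_\Gamma g_n+\kappa\,(g-g_n\cdot n),\qquad
\partial_n\gamma=D_{(u,b,p)}g\cdot n-g_u\cdot\partial_nu .
$$

From $u=0$, $I:Du=0$ and (3) we get

$$
\operatorname{div}(\Sigma^Tu)=\Sigma:Du=(f_a+\mu D\lambda):Du=(f_an+\mu\,\partial_n\lambda)\cdot\partial_nu .
$$

Substitution yields (8). ∎

Formula (8) agrees term by term with Theorem 4 of Schmidt and Schulz (2010). It is linear and continuous in $V$, so $J$ is shape differentiable if (A3) holds for every admissible $V$.

**Remark 1 (The derivative with respect to $n$).** In their drag example, Schmidt and Schulz also differentiate through $b=Du\,n$ when forming $g_n$. By (3), this adds the normal field $Du^Tg_b=\varphi n$ with $\varphi=g_b\cdot\partial_nu$. Since $\operatorname{div}_\Gamma(\varphi n)=\kappa\varphi$, both conventions give the same value in (8).

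**Remark 2 (Fixed corners).** The smoothness of the wall and of the fields may fail on a closed null set $E\subset\partial\Omega$ near which $V=0$. It suffices that $u,\lambda,u_t$, their first derivatives, and $p,\lambda_p,p_t$ remain continuous up to $E$, and that the estimate in (A3) holds. Indeed, extensions are needed only near $\operatorname{supp}V$. The field $Y$ is continuous with bounded divergence, so the divergence theorem still applies in Lemma 2. Outside $\operatorname{supp}V$, Lemma 3 holds with $\delta=0$, and the flux of $X$ through that part of the wall is independent of $t$. We may therefore multiply $X$ by a cutoff equal to $1$ near $\operatorname{supp}V$ and $0$ near $E$.

## 5. Application

### 5.1. Drag

For the force on an obstacle in a constant direction $e$, take $f=0$ and $g=e\cdot(pn-\mu b)$. Both wall conditions in (5) are met by $\lambda=-e$. With $m=pe$ we have $\xi=pe-\mu(e\cdot Du\,N)N$. On the wall, $u=0$ implies $\Delta u=D^2u[n,n]+\kappa\,\partial_nu$, so

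$$
\operatorname{div}\xi=e\cdot(\nabla p-\mu\Delta u)=\rho\,G\cdot e .
$$

Under the hypotheses of Theorem 1 we recover the familiar expression

$$
dJ(\Omega)[V]=\int_{\Gamma_0}(V\cdot n)\,\big(\rho\,G\cdot e-\mu\,\partial_n\lambda\cdot\partial_nu\big)\,dS .
$$

### 5.2. Necessity of the two corrections

Let $d=2$ and $\mu=\rho=1$. In polar coordinates take $\Omega=\{s<r<1\}$ with $0<s<1$. The inner circle is $\Gamma_0$, the outer circle is $\Gamma_-$, and $\Gamma_+$ is empty. Let $G=r^{-2}e_\theta$ near $\overline\Omega$. Then (2) is solved by

$$
u=v(r)e_\theta,\qquad v=1-\frac{r+r^{-1}}{s+s^{-1}},\qquad p=-\int_r^1\frac{v(\sigma)^2}{\sigma}\,d\sigma .
$$

Choose a smooth $V$ equal to $e_r$ near $\Gamma_0$ and to $0$ near $\Gamma_-$. The perturbation replaces $s$ by $s+t$, and (A1)–(A3) hold for smooth $f$ and $g$. Note that $v>0$ and $\partial_sv<0$ for $s<r\le1$. In both examples $g=0$.

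**Example 1 (The outflow term).** Let $f=a_{21}-a_{12}$ be the vorticity. Green's theorem gives $J=2\pi v(1)$, so $dJ(\Omega)[V]<0$. Here $f_u$, $f_p$ and $\operatorname{div}f_a$ vanish. If the term $-f_an$ is omitted from (5), the system is solved by $\lambda=0$, $\lambda_p=0$. By (3) and the linearity of $f$, the bracket in (8) becomes $f-f_a:Du=0$. The formula would give the wrong value $0$.

**Example 2 (The sign).** Let $f=\frac12|u|^2$, so that $f_a=0$. Then

$$
dJ(\Omega)[V]=2\pi\int_s^1v\,\partial_sv\;r\,dr<0 .
$$

System (5) is solved by $\lambda=\ell(r)e_\theta$ and a radial $\lambda_p$ with

$$
\ell''+\frac{\ell'}r-\frac{\ell}{r^2}=v,\qquad \ell(s)=\ell'(1)=0,
$$

$$
\lambda_p'=\Big(\frac\ell r-\ell'\Big)v,\qquad \lambda_p(1)=-\ell(1)v(1).
$$

The problem for $\ell$ is solvable because the homogeneous solutions with $\ell'(1)=0$ are the multiples of $r+r^{-1}$, which does not vanish at $s$. The system with the opposite sign on the right is solved by $(-\lambda,-\lambda_p)$. Since the bracket in (8) reduces to $-\partial_n\lambda\cdot\partial_nu$, that system would give $-dJ(\Omega)[V]$.

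For $f=0$, and hence for all pure surface objectives, (5) coincides with the published adjoint system.

## 6. Summary

For a $C^2$ wall and classical solutions satisfying the Lipschitz estimate (A3), the general objective (1) equals $\int_{\Omega_t}(f+\operatorname{div}X)\,dA$ up to a constant and $o(t)$, where $X=\xi-\Sigma^Tu$ is fixed. The shape gradient is the restriction of this integrand to the wall. Its curvature and tangential terms arise from expanding a single divergence. This proves the formula of Schmidt and Schulz, with the corrected adjoint system (5), for the same class of objectives and in every dimension.

## References

Berggren, M. (2023) Shape calculus for fitted and unfitted discretizations: domain transformations vs. boundary-face dilations. *Communications in Optimization Theory*, **2023**, Article 27, 1–33.

Céa, J. (1986) Conception optimale ou identification de formes, calcul rapide de la dérivée directionnelle de la fonction coût. *RAIRO Modélisation Mathématique et Analyse Numérique*, **20** (3), 371–402.

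Delfour, M.C. and Zolésio, J.P. (2001) *Shapes and Geometries: Analysis, Differential Calculus, and Optimization.* SIAM, Philadelphia.

Doğan, G. and Nochetto, R.H. (2012) First variation of the general curvature-dependent surface energy. *ESAIM: Mathematical Modelling and Numerical Analysis*, **46** (1), 59–79.

Gao, Z., Ma, Y. and Zhuang, H. (2006) Shape optimization for Navier–Stokes flow. arXiv:math/0612136.

Giles, M., Larson, M.G., Levenstam, J.M. and Süli, E. (1997) Adaptive error control for finite element approximations of the lift and drag coefficients in viscous flow. Report NA-97/06, Oxford University Computing Laboratory.

Hoffman, D.W. and Cahn, J.W. (1972) A vector thermodynamics for anisotropic surfaces. I. *Surface Science*, **31**, 368–388.

Ito, K., Kunisch, K. and Peichl, G.H. (2008) Variational approach to shape derivatives. *ESAIM: Control, Optimisation and Calculus of Variations*, **14** (3), 517–539.

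Kasumba, H. and Kunisch, K. (2011) On shape sensitivity analysis of the cost functional without shape sensitivity of the state variable. *Control and Cybernetics*, **40** (4).

Laurain, A. and Sturm, K. (2016) Distributed shape derivative via averaged adjoint method and applications. *ESAIM: Mathematical Modelling and Numerical Analysis*, **50** (4), 1241–1267.

Pironneau, O. (1974) On optimum design in fluid mechanics. *Journal of Fluid Mechanics*, **64** (1), 97–110.

Schmidt, S. and Schulz, V. (2010) Shape derivatives for general objective functions and the incompressible Navier–Stokes equations. *Control and Cybernetics*, **39** (3).

Sonntag, M., Schmidt, S. and Gauger, N.R. (2013) Shape derivatives for the compressible Navier–Stokes equations in variational form. arXiv:1312.5861.
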